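# Period multiplication and hyperchaos in diffusively coupled Goodwin oscillators with steep repression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical cellular oscillators coupled by diffusion are commonly expected to keep the period of a single cell. We show that this can fail in two ways for Goodwin oscillators that exchange their protein, provided the protein is sufficiently short-lived, the Hill coefficient is sufficiently large, and the synthesis rate is suitably chosen. First, for $N$ all-to-all coupled cells with short-lived mRNA, we derive an asymptotic formula for the collective period. For a suitable fixed cell, the coupling strength alone moves the ratio of collective to autonomous period across any prescribed compact subinterval of $(1,N)$. These oscillations are stable and are reached from random phases with probability as close to one as desired. Second, for every connected symmetric graph and every ratio of coupling strength to protein degradation rate, there is a cell with a stable limit cycle whose network has an unstable synchronous orbit and a horseshoe with $N-1$ positive Lyapunov exponents. The horseshoe is not an attractor, and the parameter thresholds are not explicit.

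## I. Introduction

A tissue keeps time with many cellular clocks, and its period need not be the period of its cells. Coupling changes the period of the segmentation clock [5], whereas the circadian period appears to be an average of cellular periods [4]. Models attribute period shifts to delays [5] or to the form of the signaling and repression mechanisms [6]. It is less clear what plain diffusion between identical cells can do.

The Goodwin oscillator [3] is the standard model for this question. A single cell obeys a Poincaré–Bendixson theorem [7], so it cannot be chaotic. Identical cells synchronize when the coupling is strong enough [8], [9]. For equal degradation rates, weak coupling also stabilizes synchrony [10]. Wang, Hori, Hara and Doyle [1], [2] estimated the period of synchronized networks by harmonic balance, and concluded that the collective period does not depend on diffusive coupling. Their analysis leaves open what happens when the synchronization condition fails. Complicated behavior is known in other settings. It was found numerically for repressilators with repulsive signaling [11], and it was proved for networks in which the diffusion matrix is designed to destabilize an equilibrium [12].

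This paper treats the network of [1] without changing its equations, in a regime of short-lived protein and steep repression. Theorem 1 shows that all-to-all diffusion can multiply the period by any factor between $1$ and $N$. Theorem 2 shows that on every connected graph, for suitable cells, diffusion creates a horseshoe with $N-1$ unstable directions, on which there is no collective period. To our knowledge neither phenomenon has previously been proved for Goodwin networks.

Both proofs reduce the network to a system of impact oscillators. In one limit this becomes an inhibitory integrate-and-fire model, of the kind studied in [13], [14]. In another it becomes a particle falling in a wedge. The key observation is that the sign pattern of a graph Laplacian makes this wedge *wide* in the sense of Wojtkowski [16], which is the geometry that produces hyperbolicity.

## II. Model description and transformation

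Let $X_1,X_2,X_3\in\mathbb R^N$ collect the scaled concentrations of mRNA, protein and inhibitor in $N$ cells. The network is

$$
\dot X_1=\sigma f(X_3)-b_1X_1,\qquad \dot X_2=X_1-(b_2I+A)X_2,\qquad \dot X_3=X_2-b_3X_3. \tag{1}
$$

The function $f(x)=1/(1+x^p)$ acts componentwise. The $b_k>0$ are degradation rates, $\sigma>0$ combines the synthesis rates, and $A$ is the Laplacian of the coupling weights $a_{ij}$. A change of units gives $\sigma=1$, which is the form used in [1]. An *isolated cell* is the case $N=1$, $A=0$.

**Assumption 1.** The network has $N\ge2$ cells, $a_{ij}=a_{ji}\ge0$, and the graph is connected.

We measure the coupling against protein degradation and put

$$
L=A/b_2,\qquad K=I+L,\qquad C=K^{-1}.
$$

The matrix $K$ is symmetric and positive definite, has nonpositive off-diagonal entries, and satisfies $K\mathbf 1=\mathbf 1$. Hence $e^{-Kt}$, $t\geq0$, and the inverses of all principal submatrices of $K$ have nonnegative entries. By connectivity, all entries of $C$ are positive.

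Set $\epsilon=1/b_2$, $m=\sigma\epsilon^2$, $\gamma=b_1+b_3$ and $g=b_1b_3$. The invertible linear substitution

$$
x=X_3,\qquad v=X_2-b_3X_3,\qquad z=\epsilon X_1-KX_2+\epsilon b_1X_2 \tag{2}
$$

turns (1) into

$$
\dot x=v,\qquad \dot v=-\gamma v-gx+z/\epsilon,\qquad \epsilon\dot z=-Kz+mf(x). \tag{3}
$$

If a solution is bounded on the whole time axis and has $x>0$, then $X_1,X_2>0$ by variation of constants. All invariant sets below are therefore in the positive orthant.

Parameters will be chosen successively. In a phrase such as "for large $b_2$, then large $p$", each threshold may depend on the earlier choices.

## III. Reduction to bursts and loss of synchrony

For large $p$, cell $i$ transcribes only while $x_i<1$. We call such an episode a *burst*. Bursts begin on

$$
\Gamma=\bigcup_i\Gamma_i,\qquad \Gamma_i=\{x_i=1,\ v_i<0,\ x_j>1\text{ for }j\ne i\}.
$$

The *burst map* is the first return map of (3) to $\Gamma$.

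Define

$$
\phi_i(\theta)=\int_0^\theta\frac{(\theta-s)^2}{2}(e^{-Ks})_{ii}\,ds=\Big[\frac{\theta^2}{2}C-\theta C^2+C^3(I-e^{-K\theta})\Big]_{ii}. \tag{4}
$$

This function is strictly convex and superlinear, with $\phi_i(0)=\phi_i'(0)=0$. For $V>0$, let $\theta$ be the unique positive solution of $m\phi_i(\theta)=V\theta$, and put $J_i(V)=m\theta$. The *impact network* is

$$
\ddot x+\gamma\dot x+gx=0\quad(x>\mathbf 1),\qquad v\mapsto v+J_i(-v_i)\,Ce_i\quad\text{on }\Gamma_i. \tag{5}
$$

The *impact map* applies the jump and then follows the free motion to the next impact. A point is *regular* if that impact involves only one cell. Impacts are always transversal, because $x_j=1$ and $\dot x_j=0$ force $\ddot x_j<0$. So the regular points form an open set on which the map is smooth.

**Definition 1.** A family of return maps of variables $(y,z)$ *reduces to* a return map $F(y)$ if the following holds near every point $(y_0,0)$ with $y_0$ regular. The maps converge in $C^1$ to a map $(\tilde F(y,z),0)$ with $\tilde F(y,0)=F(y)$, and the return times converge uniformly to a function that agrees at $z=0$ with the return time of $F$.

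An attracting periodic point $y_0$ of $F$, with all multipliers inside the unit circle, gives such a point $(y_0,0)$ of the limit map, since the extra multipliers vanish. It therefore persists in the family, and its period converges. A neighborhood of any compact set of regular orbits attracted to it remains in its basin.

**Lemma 1.** *Fix $b_1,b_3,m$. As first $p\to\infty$ and then $\epsilon\to0$, the burst map of (3) reduces to the impact map of (5), locally uniformly in $L$.*

*Proof.* In the first two steps we replace $f$ by the indicator function of $x<1$.

*Step I – The burst.* Start on $\Gamma_i$ with $v_i=-V$. Put $t=\epsilon\tau$ and $x_i=1+\epsilon\xi$. While $\xi<0$,

$$
\xi'=v_i,\qquad x_j'=\epsilon v_j,\qquad v'=z-\epsilon(\gamma v+gx),\qquad z'=-Kz+me_i.
$$

These equations are smooth in $\epsilon$ at $\epsilon=0$. For $\epsilon=0$ and $z(0)=0$ they give $\xi=-V\tau+m\phi_i(\tau)$, whose zeros $0$ and $\theta$ are simple. The exit state is therefore a smooth function of the initial state and of $\epsilon$.

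For $\epsilon=0$ we also have $(v+Cz)'=mCe_i$. So the exit state from $z(0)=0$ has $x$ unchanged, $v_i>0$, $z\ge0$, and

$$
v+Cz=v(0)+J_i(V)Ce_i.
$$

*Step II – The free motion.* Restart time at the exit. Then $z(t)=e^{-Kt/\epsilon}z(0)$, and $w=v+Cz$ satisfies

$$
\dot x=w-Cz,\qquad \dot w=-\gamma w-gx+\gamma Cz. \tag{6}
$$

The forcing has integral $O(\epsilon)$. On bounded intervals, $(x,w)$ and its derivatives with respect to the initial data are thus within $O(\epsilon)$ of the free motion in (5). For $t\ge t_0>0$, $z$ and its derivatives are exponentially small.

Cell $i$ cannot return to the threshold immediately. Indeed,

$$
v(t)=v(0)+\int_0^{t/\epsilon}e^{-Ks}z(0)\,ds+O(t),
$$

and the negative part of $z(0)$ is arbitrarily small near the point considered. So $v_i>0$ on an interval $[0,t_0]$ independent of $\epsilon$. The implicit function theorem at the next impact now gives the required convergence as $\epsilon\to0$.

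*Step III – The Hill function.* Fix a small $\epsilon$. The orbits just constructed cross the threshold transversally, one cell at a time. Away from the threshold, $f$ converges to the step function in $C^1$.

Near a crossing, take $x_i$ as the independent variable. The other variables, including time, obey an equation $dY/dx_i=G_p(x_i,Y)$. The derivative $\partial_YG_p$ does not contain $f'(x_i)$. Both $G_p$ and $\partial_YG_p$ are uniformly bounded, and they converge uniformly in $Y$ for every $x_i\neq1$. Gronwall's inequality and dominated convergence give $C^1$ convergence of the transition maps as $p\to\infty$.

All these estimates are locally uniform in $L$. ∎

**Lemma 2.** *In $C^1$ on compact sets of $V>0$,*

$$
J_i(V)=\frac{2\,[V+m(C^2)_{ii}]}{C_{ii}}+O(m^2)\quad(m\to0),\qquad \frac{J_i(V)}{\sqrt m}\to\sqrt{6V}\quad(m\to\infty).
$$

*Proof.* The inverse function is $V=m^2J^{-1}\phi_i(J/m)$. By (4), it equals $C_{ii}J/2-m(C^2)_{ii}+O(m^2)$ as $m\to0$. Since $\phi_i(\theta)=\theta^3/6+O(\theta^4)$, the substitution $J=\sqrt m\,j$ makes it converge to $j^2/6$ as $m\to\infty$. Both expansions hold in $C^1$ and can be inverted. ∎

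**Lemma 3.** *Suppose that the impact map of an isolated cell has an attracting fixed point. For small $\epsilon$, then large $p$, the isolated cell has an exponentially stable limit cycle. Under Assumption 1, the corresponding synchronous orbit has at least $N-1$ Floquet multipliers outside the unit circle.*

*Proof.* The limit cycle exists by Lemma 1. Diagonalizing $K$ splits the variational equation of the synchronous orbit into blocks

$$
\dot{\hat x}=\hat v,\qquad \dot{\hat v}=-\gamma\hat v-g\hat x+\hat z/\epsilon,\qquad \epsilon\dot{\hat z}=-k\hat z+mf'(x(t))\hat x,
$$

where $k$ is an eigenvalue of $K$. Exactly $N-1$ blocks have $k>1$.

As $p\to\infty$, the measure $f'(x(t))\,dt$ has bounded mass and concentrates at the two threshold crossings, while $\hat x$ stays uniformly Lipschitz. The last term therefore becomes a jump of $\hat z$ by $-m\hat x/(\epsilon|\dot x|)$ at each crossing. We compute the monodromy matrix of this limit, starting just before the burst.

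Use the variables $\tau$ and $\hat\xi=\hat x/\epsilon$, in which the burst has a regular limit as $\epsilon\to0$. This shows that the second and third columns of the matrix stay bounded. For the first column, take the data $(\hat\xi,\hat v,\hat z)=(1,0,0)$, and put

$$
\psi_k=\int_0^\theta(\theta-s)e^{-ks}\,ds.
$$

In the limit, the cell enters the burst with speed $V$ and leaves with speed $V_+=m\psi_1-V>0$. The first jump is $-m/V$. It gives $\hat\xi(\theta)=1-m\psi_k/V$, so the second jump is $-m(1-m\psi_k/V)/V_+$. The quantity $\hat v+\hat z/k$ changes only at the jumps, and its final value is

$$
-c_k,\qquad c_k=\frac{m^2(\psi_1-\psi_k)}{kVV_+}>0\quad(k>1).
$$

By (6), at the end of the period $T$ we have $\hat x\to-c_k\chi(T)$, where $\chi$ is the free solution with $\chi(0)=0$ and $\dot\chi(0)=1$. The characteristic roots $-b_1,-b_3$ are real, so $\chi(T)>0$. The initial value of $\hat x$ was $\epsilon$. Hence the trace is asymptotic to $-c_k\chi(T)/\epsilon$, and each block with $k>1$ is unstable. ∎

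## IV. Collective period under all-to-all coupling

Take $1/b_3$ as the unit of time and let $a_{ij}=\kappa b_2$ for all $i\ne j$. For $S>0$, let $\Theta(\kappa)$ be the positive solution of

$$
\frac{1}{e^{\Theta}-1}+\frac{\kappa}{e^{\Theta/N}-1}=\frac{1+N\kappa}{S}. \tag{7}
$$

Solving for $\kappa$ gives

$$
\kappa=\frac{1/S-1/(e^\Theta-1)}{1/(e^{\Theta/N}-1)-N/S}. \tag{8}
$$

The numerator increases with $\Theta$ and the denominator decreases. So, as $\kappa$ runs from $0$ to $\infty$, $\Theta$ increases strictly from $\log(1+S)$ to $N\log(1+S/N)$.

**Theorem 1.** *Fix $N\ge2$, $S>0$, $\eta>0$ and a compact interval $\mathcal I\subset(0,\infty)$. Let $b_3=1$ and $\sigma=S^2b_1^2b_2^2/6$. For all sufficiently large $b_1$, then $b_2$, then $p$, the following hold for every $\kappa\in\mathcal I$.*

*(a) The isolated cell has an exponentially stable limit cycle with period $T_{\rm cell}$ satisfying $|T_{\rm cell}-\log(1+S)|<\eta$. The corresponding synchronous orbit is unstable.*

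*(b) The network has $(N-1)!$ exponentially stable periodic orbits, one for each cyclic order of bursting. On them, the network and each of its cells have the same least period $T_{\rm collective}$. It depends continuously on $\kappa$ and satisfies*

$$
|T_{\rm collective}-\Theta(\kappa)|<\eta.
$$

*(c) If the cells start on their limit cycle with independent, uniformly distributed phases, the network converges to one of these orbits with probability at least $1-\eta$.*

*Proof.* *Step I – A second reduction.* Put $B=b_1$ and $r=v+x=X_2$. The free motion in (5) is

$$
r(t)=e^{-Bt}r(0),\qquad x(t)=e^{-t}\Big[x(0)+\frac{1-e^{-(B-1)t}}{B-1}\,r(0)\Big]. \tag{9}
$$

On $\Gamma_i$ we have $V=1-r_i$. Since $m=S^2B^2/6$, Lemma 2 shows that the value $r^+$ after the jump satisfies

$$
r^+/(B-1)\to S\sqrt{1-r_i}\;Ce_i
$$

in $C^1$ as $B\to\infty$. All entries of this limit are positive, so each component of the bracket in (9) is concave in $t$. It therefore equals $e^t$ at exactly one positive time. That time converges in $C^1$ to $\log\big(x_j+S\sqrt{1-r_i}\,C_{ji}\big)$, and by then $r$ and its derivatives are exponentially small.

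Thus the impact map reduces, with $r$ as the extra variable, to

$$
x\mapsto \frac{y}{\min_jy_j},\qquad y=x+SCe_i, \tag{10}
$$

with return time $\log\min_jy_j$. For an isolated cell this is a constant map with return time $\log(1+S)$. Lemmas 1 and 3 now give (a).

*Step II – Dynamics of (10).* For all-to-all coupling,

$$
SCe_i=ae_i+c\mathbf 1,\qquad a=\frac{S}{1+N\kappa},\qquad c=\kappa a.
$$

In the variable $y=e^tx$, a burst is the step

$$
y\mapsto y+y_i(ae_i+c\mathbf 1),\qquad y_i=\min_jy_j.
$$

Each branch is an invertible linear map. So the initial vectors that ever produce a tie lie in countably many hyperplanes. Consider any other vector.

Each step multiplies $\min y$ by at least $1+c$. The spread $D=\max y-\min y$ does not increase while $D\ge a\min y$. Hence eventually $D<a\min y$. From then on the bursting cell moves to the top, and the inequality persists. The cells burst in cyclic order, and the sorted vector evolves by

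$$
(y_1,\dots,y_N)\mapsto\big(y_2+cy_1,\ \dots,\ y_N+cy_1,\ (1+a+c)y_1\big).
$$

This matrix is nonnegative and primitive. By the Perron–Frobenius theorem, its positive eigendirection is exponentially stable and attracts every positive direction. Its leading eigenvalue $\lambda>1$ satisfies

$$
\lambda^N=1+a+c(1+\lambda+\dots+\lambda^{N-1}),
$$

which is (7) with $\Theta=N\log\lambda$.

The eigenvector has no ties. Indeed, its gaps $d_k=y_{k+1}-y_k$ for $k<N$ and $d_N=(1+a)y_1-y_N$ satisfy $d_{k+1}=\lambda d_k$ and have sum $ay_1>0$.

So (10) has one attracting orbit of period $\Theta$ for each cyclic order, and together they attract almost every point. These orbits persist through both reductions, and they are images of one another under relabeling. Each cell bursts once per period, so the period is least for every cell. This proves (b).

*Step III – Random phases.* Let $\varphi\in(0,1)^N$ be the phases, measured from the start of a burst. By (6) and (9), in the successive limits the initial states satisfy

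$$
x_j\to(1+S)^{1-\varphi_j},\qquad r\to0,\qquad z\to0,
$$

locally uniformly in $\varphi$. By (2), switching on the coupling adds $-Lr$ to $z$. By (6), this only replaces $r$ with $Cr$ in the impact network. Hence, when there is no tie, the first hit of $\Gamma$ converges to $x/\min x$.

By Step II, there is a compact set of phases of measure greater than $1-\eta$ for which these points have regular orbits converging to the periodic ones. This set stays in the basins through both reductions. The same set works for nearby $\kappa$, and compactness of $\mathcal I$ gives (c). ∎

**Corollary 1.** *Let $1<\rho_1<\rho_2<N$. There is a fixed cell for which $T_{\rm collective}/T_{\rm cell}$ takes every value in $[\rho_1,\rho_2]$ as the all-to-all coupling strength varies.*

*Proof.* The ratio $N\log(1+S/N)/\log(1+S)$ tends to $N$ as $S\to\infty$. Choose $S$, then $\mathcal I$, then $\eta$, and use continuity in $\kappa$. ∎

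**Remark 1.** The period (7) depends on the coupling, the population size and the synthesis rate. A burst in one cell delivers protein to the others and postpones their bursts, so the cells take turns. In the limit (10), the population mean repeats $N$ times during each collective period.

## V. Hyperchaos on arbitrary connected graphs

### A. A particle falling in a wedge

We will see that for small $m$ the impact network is close to the *wedge flow*

$$
\ddot u=-\mathbf 1\quad(u>0),\qquad v\mapsto v-\frac{2v_i}{C_{ii}}Ce_i\quad\text{at }u_i=0, \tag{11}
$$

where now $v=\dot u$. In the inner product $\langle a,b\rangle=a^TKb$, the vector $Ce_i$ is normal to the face $u_i=0$, so the jump is an elastic reflection. The flow is Hamiltonian, with energy

$$
H=\tfrac12\langle v,v\rangle+\mathbf 1^Tu.
$$

It is invariant under the scaling $(u,v,t)\mapsto(s^2u,sv,st)$.

Let $\Sigma_i$ be the set of states with $H=1$ just before an impact of cell $i$ alone. The symplectic coordinates $(u_j,(Kv)_j)_{j\ne i}$ identify it with a bounded open semialgebraic subset of $\mathbb R^{2N-2}$. Simultaneous impacts form a null set. The return map $F$ on $\Sigma=\bigsqcup\Sigma_i$ is therefore almost everywhere defined and invertible, and it preserves Lebesgue measure.

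On the open set of regular points, $F$ is analytic and semialgebraic. Let $d(\zeta)$ be the distance from $\zeta$ to the complement of that set. The Łojasiewicz inequality [20, Section 2.6] bounds every continuous semialgebraic function on this set by a constant times a negative power of $d$. Thus

$$
\|DF\|+\|D^2F\|\le c\,d^{-a} \tag{12}
$$

for some $c,a>0$. The boundary of the set lies in the zero set of a nonzero polynomial $\Pi$. Since $|\Pi|\le c'd$ and $\log|\Pi|$ is locally integrable, $\log d$ is integrable. So Oseledets' theorem applies to $F$.

The next lemma is Wojtkowski's theorem [16] when the graph is complete. The proof uses his subdivision into simple wedges, his quadratic form [15] and his cone criterion [17]. We give it in full because sparse graphs are needed.

**Lemma 4.** *Under Assumption 1, $F$ has $N-1$ positive and $N-1$ negative Lyapunov exponents almost everywhere.*

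*Proof.* *Step I – Chambers.* For a set $U$ of cells, let $G^U$ be the inverse of the principal submatrix $K_{UU}$, padded with zeros. Put $E_U=G^U\mathbf 1$, with $E_\emptyset=0$. This vector is positive on $U$, and it is the orthogonal projection of $\mathbf 1$ onto $\mathbb R^U$.

For an ordering $i_1,\dots,i_N$, let $U_k=\{i_k,\dots,i_N\}$. The cones spanned by $E_{U_1},\dots,E_{U_N}$ form a barycentric subdivision of the orthant. We call them *chambers*.

The vectors $n_k=E_{U_k}-E_{U_{k+1}}$ are mutually orthogonal and sum to $\mathbf 1$. Each $n_k$ is a positive multiple of $G^{U_k}e_{i_k}$. Write

$$
u=\sum q_kn_k,\qquad v=\sum w_kn_k,\qquad \mu_k=\langle n_k,n_k\rangle.
$$

The chamber is $0\le q_1\le\dots\le q_N$. In it, $q_1=u_{i_1}=\min_ju_j$, $w_1=v_{i_1}$, $\dot w_k=-1$, and

$$
H=\sum h_k,\qquad h_k=\mu_k(q_k+w_k^2/2).
$$

On variations with $dH=0$, define

$$
Q=\sum_k dh_k\,dw_k=\langle du,dv\rangle+\sum_k\mu_kw_k\,(dw_k)^2. \tag{13}
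$$

The flow direction has $dh_k=0$ and $dw_k=-1$ for all $k$. Hence $Q$ is well defined modulo this direction, that is, on $T\Sigma$. There it equals $\sum_{k\ge2}dh_k(dw_k-dw_1)$, which has signature $(N-1,N-1)$.

*Step II – $Q$ never decreases.* Inside a chamber, all $dh_k$ and $dw_k$ are constant. Almost every orbit meets the chamber walls transversally, one at a time, and not at an impact.

At an impact, $w_1=-V$ changes sign and the other $w_k$ are unchanged. Choose the representative of the variation with $dq_1=0$. Then $dh_1=-\mu_1V\,dw_1$ is preserved and $dw_1$ changes sign, so

$$
\Delta Q=\frac{2(dh_1)^2}{\mu_1V}\ge0. \tag{14}
$$

If $\Delta Q=0$, this representative $(du,dv)$ is unchanged by the impact.

At the wall $q_k=q_{k+1}$, the cells $i=i_k$ and $j=i_{k+1}$ exchange places. Only $n_k,n_{k+1}$ change. The new vectors $n_k',n_{k+1}'$ span the same plane and have the same sum $n$. Let $e$ be the vector in this plane that is orthogonal to $n$, has the length of $n$, and points into the old chamber. Write the component of $v$ in the plane as $Xn+Ye$, so that $Y<0$.

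Let $\psi,\psi'\in(0,\pi/2)$ be the angles that $n_k,n_k'$ make with $n$. Then

$$
\mu_k=|n|^2\cos^2\psi,\quad \mu_{k+1}=|n|^2\sin^2\psi,\quad w_k=X-Y\tan\psi,\quad w_{k+1}=X+Y\cot\psi.
$$

The terms $k$ and $k+1$ of the last sum in (13) add up to

$$
|n|^2\big[X\,dX^2+X\,dY^2+2Y\,dX\,dY+2\cot(2\psi)\,Y\,dY^2\big].
$$

In the new chamber, $(Y,dY,\psi)$ is replaced by $(-Y,-dY,\psi')$. Therefore

$$
\Delta Q=2|n|^2\,|Y|\,\frac{\sin2(\psi+\psi')}{\sin2\psi\,\sin2\psi'}\,dY^2. \tag{15}
$$

The vectors $n_k,n_k'$ lie on opposite sides of $n$, so the angle between them is $\psi+\psi'$. Its cosine has the sign of

$$
\langle G^{U_k}e_i,G^{U_k}e_j\rangle=G^{U_k}_{ij}\ge0.
$$

Hence $\Delta Q\ge0$. For $k=1$ this entry is $C_{ij}>0$. In that case $\Delta Q=0$ forces $dY=0$, which means $dv_i=dv_j$.

*Step III – $Q$ eventually increases strictly.* By recurrence, almost every orbit exists for all time. The momentum $(Kv)_j$ is bounded, decreases at unit rate, and is unaffected by impacts of other cells. So every cell has an impact.

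Take an orbit segment containing an impact of every cell, and suppose $Q$ is constant on some variation along it. By (14), the differences $dv_i-dv_j$ are constant. Every cell is the lowest at some time, and the lowest cell changes only at walls with $k=1$. By (15), all $dv_i$ are equal.

Subtracting a multiple of the flow direction, we may assume $dv=0$. Then $du$ is constant between impacts. At an impact of cell $i$, (14) gives $0=dh_1=\mu_1du_i$, and the variation is unchanged. Thus $du=0$. So $Q$ increases strictly on every nonzero vector of $T\Sigma$.

*Step IV – Exponents.* Up to a null set, $\Sigma$ is a countable union of sets $P$ on which, for fixed $n$ and $c>0$,

$$
Q(DF^n\xi)\ge Q(\xi)+c|\xi|^2,\qquad |Q(\xi)|\le|\xi|^2/c.
$$

Each visit to $P$ multiplies a positive value of $Q$ by at least $1+c^2$ within $n$ steps. Almost every point of $P$ visits $P$ with positive frequency. Hence every vector with $Q>0$ has a positive exponent. By the signature of $Q$, at least $N-1$ exponents are positive. Since $F$ is symplectic, the other $N-1$ are negative. ∎

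We next extract finitely many strict inequalities from Lemma 4, so that they survive perturbation.

**Definition 2.** A *box* is the image, under a smooth chart, of a product $B^u\times B^s$ of closed unit balls, equipped with the maximum norm. A map *crosses* from one box to another if its expression $G=(G^u,G^s)$ in their charts satisfies, for some invertible linear map $\Lambda$,

$$
\|G^s\|_{C^1}<1,\qquad \|\Lambda^{-1}\|\big(1+\|G^u-\Lambda y^u\|_{C^1}\big)<1. \tag{16}
$$

Here $\|\cdot\|_{C^1}$ is the larger of the supremum norms of a map and of its derivative.

Consider a bi-infinite sequence of crossings drawn from a finite list. The equations

$$
y^s_{n+1}=G_n^s(y_n),\qquad y_n^u=\Lambda_n^{-1}\big(y_{n+1}^u-G_n^u(y_n)+\Lambda_ny_n^u\big)
$$

define a contraction on sequences of points in the boxes. So exactly one orbit follows the sequence, and it depends continuously on the sequence in the product topology. By (16), the cone $|dy^s|\le|dy^u|$ is strictly invariant and expanded, and vectors whose images lie outside it are contracted. These orbits therefore form a uniformly hyperbolic set, with unstable dimension $\dim B^u$.

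**Lemma 5.** *There are two chains of boxes $B_{a,1},\dots,B_{a,n}$, $a=0,1$, in the regular part of $\Sigma$, with $\dim B^u=N-1$ and the following properties. The map $F$ crosses from $B_{a,j}$ to $B_{a,j+1}$, and from $B_{a,n}$ to both $B_{0,1}$ and $B_{1,1}$. For some $j$, the boxes $B_{0,j}$ and $B_{1,j}$ are disjoint.*

*Proof.* We adapt Katok's construction [18]. Call a positive function *tempered* if its logarithm is $o(|k|)$ along almost every orbit $F^k\zeta$. We use two standard results [19, Section S.2].

- *Oseledets–Pesin reduction.* On an invariant set where the exponents are bounded away from zero, there are measurable matrices $M(\zeta)$, with $\|M^{\pm1}\|$ tempered, and a constant $\lambda<1$ such that
$$
M(F\zeta)^{-1}DF(\zeta)M(\zeta)=\operatorname{diag}(\Lambda^u,\Lambda^s),\qquad \|(\Lambda^u)^{-1}\|,\ \|\Lambda^s\|\le\lambda.
$$
- *Tempering.* For any $\nu>0$, a tempered measurable function has a positive measurable minorant $\rho$ with $e^{-\nu}\le\rho(F\zeta)/\rho(\zeta)\le e^\nu$.

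By Lemma 4, the first result applies on a set of positive measure. Fix $\nu$ with $\lambda e^{2\nu}<1$. The function $d$ is tempered, because $\log d$ is integrable. We can thus choose $\rho$ so that the box with chart

$$
\Psi_\zeta(y)=\zeta+\rho(\zeta)M(\zeta)y
$$

lies within $d(\zeta)/2$ of $\zeta$, and so that $\rho(\zeta)\|M(F\zeta)^{-1}\|\,\|M(\zeta)\|^2d(\zeta)^{-a}$ is below any given constant. By (12), the nonlinear part of $F$ in these charts is then uniformly small in $C^1$. So $F$ crosses from the box at $\zeta$ to the box at $F\zeta$. This remains true if the two boxes are shrunk about their centers by factors whose ratio lies in $[e^{-\nu},e^\nu]$.

Condition (16) is open, and the space of affine charts is separable. Hence there is a set $P$ of positive measure such that $F$ crosses from the box at $F^{-1}\zeta$ to the box at $\zeta'$, for all $\zeta,\zeta'\in P$.

Apply Poincaré recurrence to $F\times F$. We obtain distinct points $\zeta_0,\zeta_1\in P$ and arbitrarily large $l,l'$ such that $F^{-l}\zeta_a$ and $F^{l'}\zeta_a$ lie in $P$ for both $a$. Let chain $a$ consist of the boxes at $F^j\zeta_a$, $-l\le j<l'$, shrunk by the factors

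$$
\max\big(e^{-\nu(j+l)},\,e^{-\nu(l'-1-j)}\big).
$$

The end boxes are not shrunk, so all the required crossings hold. For large $l,l'$, the boxes at $\zeta_0$ and $\zeta_1$ are disjoint. ∎

### B. Hyperchaos of coupled Goodwin oscillators

**Theorem 2.** *Let $L$ be the Laplacian of any weighted graph satisfying Assumption 1, and let $b_1,b_3>0$ be arbitrary. Put $A=b_2L$ and $\sigma=mb_2^2$. For all sufficiently small $m>0$, then all sufficiently large $b_2$, then all sufficiently large $p$, the following hold.*

*(a) The isolated cell has an exponentially stable limit cycle. The corresponding synchronous orbit has at least $N-1$ Floquet multipliers outside the unit circle.*

*(b) The network (1) has a compact, uniformly hyperbolic invariant set with exactly $N-1$ unstable directions. On a subset of it, an iterate of the burst map is topologically conjugate to the full shift on two symbols.*

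*In particular, the network has positive topological entropy, periodic orbits of arbitrarily large least period, and uncountably many bounded solutions that approach no periodic orbit. Property (b) persists under $C^1$-small changes of (1), including small differences between the cells.*

*Proof.* *Step I – Scaling.* Write $m=g\delta^2$ and $x=\mathbf 1+g\delta^2u$, and measure time in units of $\delta$. The function $J_i$ is homogeneous of degree one in $(V,m)$. By Lemma 2, the impact network becomes

$$
\ddot u=-\mathbf 1-\delta\gamma\dot u-\delta^2gu,\qquad J_i(V)=\frac{2\,[V+\delta(C^2)_{ii}]}{C_{ii}}+O(\delta^2).
$$

At $\delta=0$ this is (11). Between impacts,

$$
\dot H=-\delta\gamma\langle v,v\rangle+O(\delta^2).
$$

At an impact,

$$
\Delta H=J_i\big(C_{ii}J_i/2-V\big)=2\delta V(C^2)_{ii}/C_{ii}+O(\delta^2).
$$

Describe a state before impact by $\ell=\frac12\log H$ and by its rescaling $\zeta\in\Sigma$ to unit energy. The two terms above scale as $H^{3/2}$ and $H^{1/2}$. So the impact map is

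$$
\zeta^+=F(\zeta)+O(\delta),\qquad \ell^+=\ell+\delta\big[\alpha(\zeta)e^{-\ell}-\beta(\zeta)e^{\ell}\big]+O(\delta^2). \tag{17}
$$

The errors are in $C^1$ on compact sets of regular points. The coefficients

$$
\alpha=\frac{V(C^2)_{ii}}{C_{ii}},\qquad \beta=\frac\gamma2\int\langle v,v\rangle\,dt
$$

are evaluated on the unit-energy orbit from $\zeta$ to $F\zeta$. Both are smooth and positive.

For an isolated cell there is no variable $\zeta$. Then (17) has an attracting fixed point near $e^{2\ell}=\alpha/\beta$ for small $\delta$, and Lemma 3 gives (a).

*Step II – The energy is a stable direction.* Take the boxes of Lemma 5. Choose $h$ so large that, on all of them and in their charts,

$$
e^{2h}>\max(\alpha/\beta,\ \beta/\alpha),\qquad h>\max\big(\|D\alpha\|/\alpha,\ \|D\beta\|/\beta\big).
$$

Adjoin $\ell/h\in[-1,1]$ to the stable coordinates of each box, using the maximum norm.

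For small $\delta$, the value $\ell^+$ increases with $\ell$, and both endpoints $\ell=\pm h$ move strictly inward. The derivative of $\ell^+/h$ has norm at most

$$
1-\delta\Big[\Big(\alpha-\frac{\|D\alpha\|}{h}\Big)e^{-\ell}+\Big(\beta-\frac{\|D\beta\|}{h}\Big)e^{\ell}\Big]+O(\delta^2)<1.
$$

The other components differ from those of $F$ by $O(\delta)$ in $C^1$. So all the crossings of Lemma 5 hold for the impact map on the enlarged boxes. Fix such a $\delta$.

*Step III – Return to the Goodwin network.* Adjoin $z/z_0$, with $|z|\le z_0$, to the stable coordinates. The limit map $(\tilde F,0)$ of Lemma 1 has zero $z$-component, and its dependence on $z/z_0$ is $O(z_0)$ in $C^1$. It therefore satisfies (16) for small $z_0$. By Lemma 1, so does the burst map of (3) for small $\epsilon$ and then large $p$.

Each sequence in $\{0,1\}^{\mathbb Z}$ prescribes a concatenation of the two chains, and hence a unique orbit. Different sequences give different points at time zero, because the chains contain disjoint boxes at a common position and the burst map is injective. This coding is continuous, and it conjugates the shift to the $n$-th iterate of the burst map on a compact set.

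The solutions through this set form a hyperbolic set with $N-1$ unstable directions. Their return times are bounded above and below by positive constants, so the stated consequences follow from those for the shift. Only finitely many strict $C^1$ inequalities were used, which gives persistence. ∎

**Remark 2.** The matrix $L$ is arbitrary, so the coupling may exceed all three degradation rates by any factor. The cell must depend on $L$, since a fixed cell synchronizes under strong enough coupling [8], [9]. Neither theorem contradicts [1], whose synchronization condition fails for large $p$.

**Remark 3.** The hyperbolic set in Theorem 2 is of saddle type. Almost every orbit of the limiting flow (11) is chaotic, but we do not prove that (1) has a chaotic attractor.

## VI. Numerical illustration

Table I evaluates (8) for nine cells, the population size simulated in [1], with $S=511$. The entries are values of the limiting formula, not simulations of (1). Coupling weights well below the protein degradation rate already multiply the period several times. The ratio tends to about $5.85$ as $\kappa\to\infty$.

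**Table I.** Coupling needed for a given limiting period ratio.

| $T_{\rm collective}/T_{\rm cell}$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\kappa=a_{ij}/b_2$ | 0.0062 | 0.0156 | 0.0399 | 0.134 |

## VII. Conclusions

With short-lived protein, steep repression and suitable synthesis rates, identical Goodwin cells coupled by diffusion need not keep their own period. Under all-to-all coupling and with short-lived mRNA, the attracting rhythm follows the law (7) and can be nearly $N$ times slower than a single cell. On every connected graph, suitable cells produce a horseshoe with $N-1$ unstable directions. The independence of the collective period from the coupling is therefore a consequence of synchrony, and diffusion alone does not guarantee it. It remains open how small the Hill coefficient can be in these results, and whether the chaos can be attracting.

## References

[1] Y. Wang, Y. Hori, S. Hara, and F. J. Doyle III. The collective oscillation period of inter-coupled Goodwin oscillators. *Proc. 51st IEEE Conf. Decision and Control*, 1627–1632, 2012. arXiv:1203.1251.

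[2] Y. Wang, Y. Hori, S. Hara, and F. J. Doyle III. Collective oscillation period of inter-coupled biological negative cyclic feedback oscillators. *IEEE Trans. Autom. Control*, 60:1392–1397, 2015.

[3] B. C. Goodwin. Oscillatory behavior in enzymatic control processes. *Adv. Enzyme Regul.*, 3:425–438, 1965.

[4] C. Liu, D. R. Weaver, S. H. Strogatz, and S. M. Reppert. Cellular construction of a circadian clock: period determination in the suprachiasmatic nuclei. *Cell*, 91:855–860, 1997.

[5] L. Herrgen, S. Ares, L. G. Morelli, C. Schröter, F. Jülicher, and A. C. Oates. Intercellular coupling regulates the period of the segmentation clock. *Curr. Biol.*, 20:1244–1253, 2010.

[6] J. K. Kim, Z. P. Kilpatrick, M. R. Bennett, and K. Josić. Molecular mechanisms that regulate the coupled period of the mammalian circadian clock. *Biophys. J.*, 106, 2014. arXiv:1403.1614.

[7] J. Mallet-Paret and H. L. Smith. The Poincaré–Bendixson theorem for monotone cyclic feedback systems. *J. Dynam. Differential Equations*, 2:367–421, 1990.

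[8] L. Scardovi, M. Arcak, and E. D. Sontag. Synchronization of interconnected systems with applications to biochemical networks: an input-output approach. *IEEE Trans. Autom. Control*, 55, 2010. arXiv:0903.1882.

[9] A. Hamadeh, G.-B. Stan, R. Sepulchre, and J. Gonçalves. Global state synchronization in networks of cyclic feedback systems. *IEEE Trans. Autom. Control*, 57:478–483, 2012.

[10] Y. Li. Spontaneous synchronization in cellular circadian clocks. arXiv:2611.31985.

[11] E. Ullner, A. Koseska, J. Kurths, E. Volkov, H. Kantz, and J. García-Ojalvo. Multistability of synthetic genetic networks with repressive cell-to-cell communication. *Phys. Rev. E*, 78:031904, 2008.

[12] E. Nijholt, T. Pereira, F. C. Queiroz, and D. Turaev. Chaotic behavior in diffusively coupled systems. *Commun. Math. Phys.*, 2023. arXiv:2308.10472.

[13] R. E. Mirollo and S. H. Strogatz. Synchronization of pulse-coupled biological oscillators. *SIAM J. Appl. Math.*, 50:1645–1662, 1990.

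[14] A. Blumenthal and B. Fernandez. Population dynamics of globally coupled degrade-and-fire oscillators. arXiv:1411.1595.

[15] M. P. Wojtkowski. A system of one dimensional balls with gravity. *Commun. Math. Phys.*, 126:507–533, 1990.

[16] M. P. Wojtkowski. Hamiltonian systems with linear potential and elastic constraints. *Fund. Math.*, 157:305–341, 1998.

[17] M. P. Wojtkowski. Invariant families of cones and Lyapunov exponents. *Ergodic Theory Dynam. Systems*, 5:145–161, 1985.

[18] A. Katok. Lyapunov exponents, entropy and periodic orbits for diffeomorphisms. *Publ. Math. IHÉS*, 51:137–173, 1980.

[19] A. Katok and L. Mendoza. Dynamical systems with nonuniformly hyperbolic behavior. Supplement to A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, 1995.

[20] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
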